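# The real cone of regularized spectral clustering in the degree-corrected mixed membership model

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the degree-corrected mixed membership (DCMM) model, the rows of the leading eigenvectors of the population regularized Laplacian generate a simplicial cone, the ideal cone. We determine the cone generated by the *observed* rows when the degrees diverge at any sublinear rate. It converges to a deterministic limit governed by the ratio of $\log n$ to the smallest expected degree. At ratio zero the limit is the ideal cone. Each time the ratio grows by one, the limit is multiplied by the inverse of the eigenvalue matrix. Between integers it is given by a compound Poisson rate function, and at infinite ratio it is a half-space. As a consequence, on explicit intervals of sparsity, the Mixed-RSC algorithm estimates the true memberships diffused a fixed number of steps through the network. Degree trimming removes every step but one, and multiplying the corners by the eigenvalue matrix removes the last.

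## 1 Introduction

A node of a social network often takes part in several communities at once, and nodes differ widely in popularity. The mixed membership stochastic blockmodel (Airoldi et al., 2008) describes the first feature. The DCMM model (Jin, Ke and Luo, 2024) describes both.

Let $A$ be the adjacency matrix of an undirected network with $n$ nodes, no self-loops and $K\ge2$ communities. Node $i$ has a degree parameter $\theta(i)>0$ and a probability vector $\pi_i$, the $i$-th row of the membership matrix $\Pi$. The entries $A_{ij}$, $i<j$, are independent Bernoulli$(\Omega_{ij})$ variables, where
$$\Omega=\Theta\Pi P\Pi'\Theta=\frac dn\,XPX'.$$
Here $\Theta=\mathrm{diag}(\theta)$, the number $d=d_n$ is the scale of the degrees, and $X$ has rows $x_i=\sqrt{n/d}\,\theta(i)\pi_i$. Write $\mathcal O=[0,\infty)^K$. We keep $K$ and $P$ fixed and use the following strengthening of the usual identifiability conditions.

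- **(I1)** $P$ is symmetric and nonsingular, with unit diagonal and positive entries.
- **(I2)** The empirical distribution of the $x_i$ converges weakly to a law $\mu$ with compact support $\mathcal S\subset\mathcal O\setminus\{0\}$. All $x_i$ lie in $\mathcal S$, and $\mathcal S$ meets every coordinate axis.

Many estimators of $\Pi$ look for the corners of a spectral embedding. Jin, Ke and Luo (2024) and Mao, Sarkar and Chakrabarti (2021) use a simplex. Mao, Sarkar and Chakrabarti (2018) use a cone, and find its corners with a one-class support vector machine (SVM-cone). Qing and Wang (2020) exhibit the ideal cone of the regularized Laplacian and build Mixed-RSC on it. Ke and Wang (2022) combine this Laplacian with degree trimming and attain the minimax rate up to a logarithmic factor. These consistency results need $d/\log n\to\infty$.

Noise is known to push estimated corners outward. Rubin-Delanchy, Priebe and Tang (2017) shrink the fitted polytope for this reason, and Jin et al. (2024) bound the effect for Gaussian noise. To our knowledge, the shape of the observed cone has not been determined when $d=O(\log n)$.

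Qing and Wang compare their sparsity condition with the connectivity threshold $\log n/n$, and their default regularizer is of order $\log n$. This suggests a question: *what does the cone really look like at that threshold and below it, and what does Mixed-RSC estimate there?*

This paper makes three contributions. First, we find the limit of the observed cone above, at and below the logarithmic scale (Theorem 3.5). Second, we find the limit of the output of Mixed-RSC whenever the limit cone is simplicial. For two communities this shows that $d/\log n\to\infty$ is necessary for its consistency, even in average error (Corollary 3.6). Third, we determine the effect of degree trimming and give a correction that is consistent below the connectivity threshold (Corollary 3.7).

**Notations.** Vectors in $\mathbb R^K$ are rows, except for the all-ones vector $\mathbf 1$ and right eigenvectors. $M_i$ is the $i$-th row of $M$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The set of nonnegative combinations of a set is its cone. Cones converge if their intersections with the unit ball converge in Hausdorff distance. "Whp" means with probability tending to one. The positive constants $c,C$ do not depend on $n$.

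## 2 Methodology

### 2.1 The Ideal Cone and the Limit Cone

Fix $\beta\ge0$, which will be the limit of $d/\tau$ for the regularizer $\tau$. Set
$$\kappa(x,y)=xPy',\qquad \delta(x)=\int\kappa(x,y)\,\mu(dy),\qquad \delta_*=\min_{x\in\mathcal S}\delta(x),$$
$$\phi(y)=\frac{y}{1+\beta\delta(y)},\qquad \Gamma=\int y'\phi(y)\,\mu(dy),\qquad F=P\Gamma .$$
The smallest expected degree is $(\delta_*+o(1))d$. The matrix $\Gamma$ is positive definite, and $F$ is invertible with positive entries. Let $\xi>0$ be its unit right Perron vector.

By Lemma 2.1 of Qing and Wang (2020), the $i$-th row of the population eigenvector matrix is a positive multiple of $\pi_iB$ for an invertible matrix $B$. In the coordinates $v\mapsto vB^{-1}$, the Ideal Cone is therefore $\mathcal O$. Up to scaling, $F$ is the limit of the eigenvalue matrix written in these coordinates.

Define
$$\Lambda_x(w)=\int\big(e^{\phi(y)w'}-1\big)\kappa(x,y)\,\mu(dy),$$
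$$\Psi_x(v)=\sup_w\{vw'-\Lambda_x(w)\},\qquad \Psi(v)=\min_{x\in\mathcal S}\Psi_x(v).$$
For $\alpha\in[0,\infty)$, write $\alpha=m\delta_*+s$ with $m$ an integer and $0\le s<\delta_*$. The **Limit Cone** is
$$\mathcal C(\alpha)=\mathrm{cone}\{v:\Psi(v)\le s\}\,F^{-(m+1)},\qquad \mathcal C(\infty)=\{v:v\xi\ge0\}.\tag{1}$$

**Lemma 2.1.** *Under (I1) and (I2), the cones $\mathcal C(\alpha)$ are closed and nondecreasing in $\alpha$, and the following hold.*

1. *$\mathcal C(0)=\mathcal O$ and $\mathcal C(\alpha+\delta_*)=\mathcal C(\alpha)F^{-1}$.*
2. *For $\alpha\in(0,\infty]$, the cone $\mathcal C(\alpha)$ is the closure of $\bigcup_{\alpha'<\alpha}\mathcal C(\alpha')$. Its interior contains $\mathcal O\setminus\{0\}$.*
3. *Let $\mathcal S_k$ be the part of $\mathcal S$ on the $k$-th axis, and suppose $\mu(\mathcal S_k)>0$ for every $k$. Put*
$$\sigma=\max_k\min_{x\in\mathcal S}\int_{\mathcal S\setminus\mathcal S_k}\kappa(x,y)\,\mu(dy).$$
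*Then $\sigma<\delta_*$, and for every integer $r\ge1$,*
$$\mathcal C(\alpha)=\mathcal OF^{-r}\quad\text{when}\quad(r-1)\delta_*+\sigma\le\alpha\le r\delta_*.\tag{2}$$

We call the interval in (2) the $r$-th *plateau*.

### 2.2 The algorithm and its Real Cone

Let $D=\mathrm{diag}(d_1,\dots,d_n)$ hold the observed degrees. For $\tau\in(0,\infty]$ put
$$H=I+D/\tau,\qquad L=H^{-1/2}(A/d)H^{-1/2}.$$
For finite $\tau$, $L$ is a positive multiple of the regularized Laplacian $(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. The multiple does not affect the algorithm. The value $\tau=\infty$ gives the adjacency matrix.

**Mixed-RSC** (Qing and Wang, 2020).

1. Compute the $K$ eigenvalues of $L$ largest in magnitude. Put them in a diagonal matrix $\hat E$, and put their unit eigenvectors in $\hat V$.
2. (SVM-cone.) Find $(\hat w,\hat b)$ maximizing $b$ subject to $\|w\|\le1$ and $vw'\ge b$ for all normalized rows $v$ of $\hat V$. Split the normalized rows with $v\hat w'\le\hat b+\gamma$ into $K$ clusters. Take one from each cluster to form the corner matrix $\hat W$.
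3. Set $\hat J=\mathrm{diag}(\hat W\hat E\hat W')^{1/2}$, $\hat Z=\max(0,\hat V\hat W^{-1})\hat J$ and $\hat\pi_i=\hat Z_i/\|\hat Z_i\|_1$.

Zero rows are left out of step 2, and $\hat\pi_i$ is an arbitrary probability vector if $\hat Z_i=0$. We allow any tolerance $0\le\gamma=\gamma_n\to0$. In our results on memberships, we prove that the rows retained in step 2 form exactly $K$ separated groups of vanishing diameter. We take the clusters to be these groups, which single linkage finds.

Define
$$\hat B=n^{-1/2}PX'H^{-1/2}\hat V\hat E^{-1},\qquad T=\sqrt n\,H^{-1/2}\hat V\hat B^{-1},\qquad \hat F=\hat B\hat E\hat B^{-1}.$$
The **Real Cone** is $\hat{\mathcal C}=\mathrm{cone}\{T_1,\dots,T_n\}$. Thus the rows of $\hat V$ generate $\hat{\mathcal C}\hat B$, while Mixed-RSC aims at the corners of $\mathcal O\hat B$.

## 3 Theoretical analysis

We assume (I1), (I2) and the following throughout.

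- **(A1)** $d\to\infty$, $d/n\to0$ and $\log n/d\to\alpha\in[0,\infty]$.
- **(A2)** $\tau$ is deterministic and $d/\tau\to\beta\in[0,\infty)$. If $\alpha=\infty$, then $\beta>0$.

At logarithmic degrees, (A2) covers every $\tau$ of order at least $\log n$, after passing to subsequences. The first lemma justifies our coordinates.

**Lemma 3.1.** *Whp $\hat E$ and $\hat B$ are invertible. In probability,*
$$\hat B\hat B'\to\Gamma^{-1},\qquad \hat B\hat E\hat B'\to P,\qquad \hat F\to F,\qquad \frac1n\sum_i\|T_i-\phi(x_i)\|^2\to0.$$

Set $S_i=d^{-1}\sum_jA_{ij}\phi(x_j)$. The next lemma relates each row to this sum over neighbors.

**Lemma 3.2** (Row-wise expansion). *If $\alpha<\infty$, then $\max_i\|H_{ii}T_i-S_iF^{-1}\|\to0$ in probability.*

A *dangling path* with $r$ nodes and anchor $j$ is a path $i_1,\dots,i_r,j$ in which $i_1,\dots,i_r$ have no other edges. Its *tip* is $i_1$, or $j$ if $r=0$.

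**Lemma 3.3** (Rare nodes). *Let $\alpha<\infty$ and fix $r\ge0$.*

1. *Let $\mathcal Z_0,\dots,\mathcal Z_r$ be closed sets with $\sum_t\inf_{\mathcal Z_t}\Psi>\alpha$. Whp there are no distinct nodes $i_0,\dots,i_r$ that induce a connected subgraph and satisfy $S_{i_t}\in\mathcal Z_t$ for all $t$.*
2. *Let $r\delta_*+\Psi(v)<\alpha$ and $\varepsilon>0$. Whp there is a dangling path with $r$ nodes whose anchor satisfies $\|S_j-v\|<\varepsilon$.*

Lemma 3.2 says nothing about the direction of a short row, and normalization makes short rows as important as long ones. The next lemma controls them with a relative error.

**Lemma 3.4** (Short rows). *Let $\mathcal W$ be a connected set of at most $C$ nodes, each of degree at most $Cd$. Let $\rho$ be the graph distance within $\mathcal W$. Whp, simultaneously for all such $\mathcal W$ and all $i\in\mathcal W$,*
$$T_i=\sum_{u\in\mathcal W}\ \sum_{j\notin\mathcal W}A_{uj}\,\omega_{iu}\,T_j\big(F^{-1-\rho(i,u)}+o(1)\big).$$
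*Here $0<\omega_{iu}\le C/d$, and the $o(1)$ terms are $K\times K$ matrices tending to zero uniformly in probability.*

We can now state the main result.

**Theorem 3.5.** *For every $\alpha\in[0,\infty]$, the Real Cone $\hat{\mathcal C}$ converges in probability to $\mathcal C(\alpha)$.*

Formula (1) can be read as a budget. Among $n=e^{(\alpha+o(1))d}$ nodes one finds local configurations of large deviation cost up to $\alpha$. A dangling path with $m$ nodes costs $m\delta_*$, and the remainder $s$ distorts the neighborhood of its anchor. Each step toward the tip multiplies the direction by $F^{-1}$. The theorem says that no other configuration reaches further.

**Corollary 3.6.**

1. *If $0<\alpha<\infty$, then whp every corner selected by SVM-cone is at distance at least $c$ from $\mathcal O\hat B$.*
2. *Suppose $\alpha<\infty$ and $\mathcal C(\alpha)=\mathcal OR^{-1}$ for an invertible $R$. Suppose $R^{-1}P(R^{-1})'$ has positive diagonal, as it does when $P$ is positive definite. Put $J=\mathrm{diag}(R^{-1}P(R^{-1})')^{1/2}$. Then, up to a permutation of labels,*
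$$\frac1n\sum_i\Big\|\hat\pi_i-\frac{\pi_iRJ}{\|\pi_iRJ\|_1}\Big\|_1\to0\quad\text{in probability}.\tag{3}$$
*On the $r$-th plateau one may take $R=F^r$. The mixed-Hamming error $\min_{\mathcal P}n^{-1}\sum_i\|\hat\pi_i\mathcal P-\pi_i\|_1$, minimized over permutation matrices, converges to a constant that is zero if and only if $\alpha=0$.*
3. *Let $K=2$ and let $P$ be positive definite. Part 2 applies for every finite $\alpha$. If $\alpha=\infty$, then $n^{-1}\sum_i\|\hat\pi_i-(\tfrac12,\tfrac12)\|_1\to0$ in probability. Hence Mixed-RSC is consistent in mixed-Hamming error if and only if $d/\log n\to\infty$.*

Since $xF=\int\kappa(x,y)\phi(y)\mu(dy)$, multiplication by $F$ replaces a membership by a weighted sum over expected neighbors. On the $r$-th plateau, Mixed-RSC thus reports the memberships found $r$ steps away from a node, rescaled by $J$.

**Corollary 3.7** (Trimming and correction). *Suppose $\mu(\mathcal S_k)>0$ for all $k$, and $\sigma<\alpha<\infty$. For every sufficiently small fixed $t>0$,*
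$$\mathrm{cone}\{T_i:d_i\ge td\}\to\mathcal OF^{-1}\quad\text{in probability}.$$
*If step 2 is restricted to these nodes, then (3) holds with $R=F$, under the same condition on the diagonal. If step 2 is run instead on the normalized rows of $\hat V\hat E$ at these nodes, and the selected vectors form $\hat W$, then the mixed-Hamming error tends to zero in probability.*

**Remark 3.8** (Comparison to Qing and Wang (2020) and Ke and Wang (2022)). In our setting their theorems concern $\alpha=0$. They give rates there and allow more general parameters. Theorem 3.5 gives the exact limit in the remaining cases. The numbers $\delta_*$ and $\sigma$ do not involve $\tau$, so no regularizer satisfying (A2) moves the plateaus or restores the Ideal Cone. These results concern methods that select extreme rows. They are not lower bounds for all estimators.

**Remark 3.9** (Comparison to Abbe et al. (2020)). For $\tau=\infty$, Lemma 3.2 is essentially their first-order approximation, and our proof uses their leave-one-out and row concentration ideas. Laplacian versions of that method appear in Deng, Ling and Strohmer (2021) and Ke and Wang (2022). That large samples fill out a level set of a rate function is classical (Davis, Mulrow and Resnick, 1988). These ideas suffice for $\alpha<\delta_*$. Beyond that point the cone is determined by rows of vanishing length, whose directions an additive $o(1)$ error leaves undetermined. Zhang and Rohe (2018) explain regularization by its suppression of dangling sets. Here those sets return through the row normalization.

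## 4 The standard network

Consider two equal blocks of pure nodes, with edge probability $a\log n/n$ within blocks and $b\log n/n$ between them, where $a>b>0$. Take $d=\log n$, so that $\alpha=1$, $\delta_*=(a+b)/2$ and $\sigma=b/2$. Here $F$ is proportional to $P$, and its eigenvalue ratio is $q=(a-b)/(a+b)$.

For a node in block 1, $\Psi_x$ is, up to a scaling of its argument, the sum of two Poisson rate functions with means $a/2$ and $b/2$. Its minimum along the ray through $(1-p,p)$ is
$$\psi(p)=\frac{a+b}2-\frac12\Big(\frac a{1-p}\Big)^{1-p}\Big(\frac bp\Big)^p.$$
This decreases from $b/2$ to $0$ on $[0,b/(a+b)]$. For a node in block 2 these rays cost more.

Write $1=m\delta_*+s$, and let $p_*$ be the smallest $p\ge0$ with $\psi(p)\le s$. By (1), the edges of the Limit Cone are
$$\frac{v_1-v_2}{v_1+v_2}=\pm(1-2p_*)q^{-m-1}.$$
Corollary 3.6 then gives, for every $\tau$ in (A2),
$$\text{mixed-Hamming error}\ \longrightarrow\ 1-\frac{q^{m+1}}{1-2p_*}.\tag{4}$$

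For $a/b=9$, formula (4) and Corollary 3.6 give the following exact limits.

| Expected degree divided by $\log n$ | Limit of $\hat\pi_i$ in block 1 | Error |
|---|---|---|
| tends to $\infty$ | $(1,\,0)$ | $0$ |
| in $[1,\,10]$ | $(0.9,\,0.1)$ | $0.2$ |
| in $[1/2,\,10/11]$ | $(0.82,\,0.18)$ | $0.36$ |
| in $[1/3,\,10/21]$ | $(0.756,\,0.244)$ | $0.488$ |
| tends to $0$ | $(0.5,\,0.5)$ | $1$ |

A network ten times denser than the connectivity threshold has the same limiting error as one at the threshold. Yet every label can be recovered exactly once the expected degree exceeds $2.5\log n$ by a constant factor (Abbe, Bandeira and Hall, 2016).

In the general model, the smallest expected degree is $(1+o(1))\log n$ when $\alpha=\delta_*$, and $\mathcal C(\delta_*)=\mathcal OF^{-1}$. So at the connectivity threshold, the observed cone is asymptotically the Ideal Cone multiplied by $\hat E^{-1}$.

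## 5 Conclusion

We found the limit of the cone on which Mixed-RSC operates. It equals the Ideal Cone only when the degrees dominate $\log n$. At lower degrees it widens by powers of the inverse eigenvalue matrix and tends to a half-space. This identifies the bias of the algorithm and, in the range of Corollary 3.7, shows how to remove it. We have not treated bounded degrees, unbounded degree heterogeneity, zero entries in $P$, regularizers $\tau=o(d)$, or trimming when $d=o(\log n)$.

## References

- Abbe, E., Bandeira, A. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62.
- Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48.
- Airoldi, E., Blei, D., Fienberg, S. and Xing, E. (2008). Mixed membership stochastic blockmodels. *JMLR* 9.
- Davis, R., Mulrow, E. and Resnick, S. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Adv. Appl. Probab.* 20.
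- Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Deng, S., Ling, S. and Strohmer, T. (2021). Strong consistency, graph Laplacians, and the stochastic block model. *JMLR* 22.
- Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *J. Econometrics* 239.
- Jin, J., Ke, Z. T., Moryoussef, G., Tang, J. and Wang, J. (2024). Improved algorithm and bounds for successive projection. *ICLR*.
- Ke, Z. T. and Wang, J. (2022). Optimal network membership estimation under severe degree heterogeneity. arXiv:2204.12087.
- Le, C., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.
- Mao, X., Sarkar, P. and Chakrabarti, D. (2018). Overlapping clustering models, and one (class) SVM to bind them all. *NeurIPS*.
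- Mao, X., Sarkar, P. and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *JASA* 116.
- Qing, H. and Wang, J. (2020). Consistency of regularized spectral clustering in degree-corrected mixed membership model. arXiv:2011.12239.
- Rubin-Delanchy, P., Priebe, C. and Tang, M. (2017). Consistency of adjacency spectral embedding for the mixed membership stochastic blockmodel. arXiv:1705.04518.
- Zhang, Y. and Rohe, K. (2018). Understanding regularized spectral clustering via graph conductance. *NeurIPS*.

# Supplementary material

Limits and $o(1)$ terms involving the random graph are in probability.

## A Limit Cone

### A.1 Proof of Lemma 2.1

The map $(x,v)\mapsto\Psi_x(v)$ is a supremum of continuous functions, and $\Psi_x(v)\ge\|v\|-C$. Since $\mathcal S$ is compact, the minimum defining $\Psi$ is attained and $\Psi$ has compact level sets. Each $\Psi_x$ is convex and nonnegative, and vanishes exactly at $\nabla\Lambda_x(0)=xF$.

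Taking $w=-te_k$ or $w=-t\mathbf 1'$ with $t\to\infty$ shows that $\Psi=\infty$ outside $\mathcal O$ and that $\Psi_x(0)=\delta(x)$. For a Borel set $U\subset\mathcal S$, put $v_{x,U}=\int_U\kappa(x,y)\phi(y)\mu(dy)$. The inequality $1+z\le e^z$ gives
$$\Psi_x(v_{x,U})\le\int_{\mathcal S\setminus U}\kappa(x,y)\,\mu(dy).\tag{5}$$

*Part 1.* For $s<\delta_*$, the set $\{\Psi\le s\}$ is a compact subset of $\mathcal O\setminus\{0\}$, so its cone is closed. This cone increases with $s$, lies in $\mathcal O$, and equals $\mathrm{cone}(\mathcal SF)=\mathcal OF$ at $s=0$. Hence
$$\mathcal OF^{-m}=\mathcal C(m\delta_*)\subset\mathcal C(m\delta_*+s)\subset\mathcal OF^{-m-1}\subset\mathcal C(\infty).$$
Together with (1), this proves part 1 and monotonicity.

*Part 2.* For the first claim there are three cases.

- If $s>0$ and $\Psi_x(v)\le s$, convexity gives $\Psi_x((1-t)v+txF)\le(1-t)s$. Let $t\downarrow0$.
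- If $s=0$ and $m\ge1$, apply (5) with $\delta(x)=\delta_*$ and $U$ a small neighborhood of a point of $\mathcal S_k$. This gives nonzero vectors with $\Psi<\delta_*$ whose directions approach $e_k$.
- If $\alpha=\infty$ and $v\xi>0$, then $vF^r\in\mathcal O$ for large $r$ by the Perron–Frobenius theorem.

For the second claim, the Hessian of $\Lambda_x$ at $0$ is positive definite. So $\nabla\Lambda_x$ is a local diffeomorphism and $\Psi_x$ is continuous near $xF$. Thus every $x\in\mathcal S$ is interior to $\mathcal C(s)$ for $0<s<\delta_*$. So is every nonzero vector of $\mathrm{cone}(\mathcal S)=\mathcal O$.

*Part 3.* Choosing $x$ with $\delta(x)=\delta_*$ shows $\sigma<\delta_*$. By (5) with $U=\mathcal S_k$, the set $\{\Psi\le\sigma\}$ contains a positive multiple of each $e_k$. Its cone is therefore $\mathcal O$. The right endpoint in (2) is covered by part 1. ∎

## B Proof of convergence of the Real Cone

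Put $N=(A-\Omega)/d$, $\tilde N=H^{-1/2}NH^{-1/2}$ and $G=n^{-1/2}H^{-1/2}X$. Then $L=GPG'+\tilde N$.

### B.1 Proof of Lemma 3.1

We first show that $\|\tilde N\|\to0$. The matrix $\Omega-\mathbb EA$ is diagonal with entries $O(d/n)$, so it is negligible.

Theorem 5.2 of Lei and Rinaldo (2015) states that $\|A-\mathbb EA\|\le C\sqrt{\bar d}$ whp if $\bar d\ge\max(n\max\Omega_{ij},c\log n)$. With a Chernoff bound, this gives whp
$$\|N\|\le Cd^{-1/2},\qquad\max_id_i\le Cd\qquad(\alpha<\infty).\tag{6}$$

For $\alpha=\infty$, put $A_\tau=A+(\tau/n)\mathbf 1\mathbf 1'$, $D_\tau=D+\tau I$ and $\bar D_\tau=\mathbb ED_\tau$. Theorems 1.2 and 4.1 of Le, Levina and Vershynin (2017) state that, for $\tau\asymp n\max\Omega_{ij}$,
$$\|D_\tau^{-1/2}A_\tau D_\tau^{-1/2}-\bar D_\tau^{-1/2}(\mathbb EA_\tau)\bar D_\tau^{-1/2}\|=O_P(\tau^{-1/2}).$$
Replace $\bar D_\tau$ by $D_\tau$ in the second term. The change has squared Frobenius norm at most $Cn^{-1}d^{-2}\sum_i(d_i-\mathbb Ed_i)^2=O_P(1/d)$. Since $\tau\asymp d$, again $\|\tilde N\|\to0$.

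Uniformly in $i$, we have $\mathbb E|d_i/d-\delta(x_i)|^2\to0$. Therefore
$$\frac1n\sum_i\|x_i/H_{ii}-\phi(x_i)\|^2\to0,\qquad G'G\to\Gamma.\tag{7}$$
By Weyl's inequality, the leading $K$ eigenvalues of $L$ converge to those of $F$, and the others converge to zero.

Since $\hat B=PG'\hat V\hat E^{-1}$, we have
$$\hat V=G\hat B+\tilde N\hat V\hat E^{-1}=G\hat B+o(1).$$
Hence $\hat B'\Gamma\hat B\to I$, so $\hat B^{-1}$ is bounded and $\hat B\hat B'\to\Gamma^{-1}$. Next, $\hat B\hat E=PG'\hat V=F\hat B+o(1)$. This gives $\hat F\to F$ and $\hat B\hat E\hat B'\to F\Gamma^{-1}=P$. Finally $\|T-H^{-1}X\|_F=o(\sqrt n)$, and (7) completes the proof. ∎

The eigenvalue equation and the identity $\hat F=PX'T/n$ give two exact relations:
$$HT=(A/d)\,T\hat F^{-1},\tag{8}$$
$$HT=X+NT\hat F^{-1}.\tag{9}$$

### B.2 Proof of Lemma 3.2

Work on the event (6). Iterating (9) gives
$$T=\sum_{k\ge0}Z_k\hat F^{-k},\qquad Z_k=(H^{-1}N)^kH^{-1}X.$$

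*Step 1: row concentration.* Fix a small $\eta>0$. There is $C_\eta$ such that, for deterministic $z$,
$$\mathbb P\Big(\Big|\sum_{j\ne i}N_{ij}z_j\Big|>\eta\|z\|_\infty+C_\eta\frac{\|z\|}{\sqrt n}\Big)\le2n^{-3}.\tag{10}$$
Indeed, normalize $\|z\|_\infty=1$ and choose a constant $t$ with $t\eta d\ge3\log n$. Then
$$\log\mathbb E\exp\Big(td\sum_{j\neq i}N_{ij}z_j\Big)\le\sum_{j\ne i}\Omega_{ij}(e^{tz_j}-1-tz_j)\le Cd\,t^2e^t\frac{\|z\|}{\sqrt n}.$$
Markov's inequality, applied to $\pm z$, gives (10).

*Step 2: the terms with $k\ge2$.* Let $z_k$ be one column of $Z_k$. Define $z_k^{(i)}$ in the same way from the graph with node $i$ deleted, using the principal submatrix $N^{(i)}$ and the recomputed matrix $H^{(i)}$. It is independent of row $i$ of $A$. So whp the bound in (10) holds for all $z_k^{(i)}$ with $i,k\le n$.

Put
$$a_k=\|z_k\|_\infty,\qquad b_k=\max_i\|(z_k)_{-i}-z_k^{(i)}\|,\qquad c_k=a_k+b_k.$$
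The rows of $N$ have bounded $\ell_1$ norm, so $a_{k+1}\le Ca_k$. With $\circ$ denoting the entrywise product,
$$H^{(i)}\big((z_{k+1})_{-i}-z^{(i)}_{k+1}\big)=N^{(i)}\big((z_k)_{-i}-z_k^{(i)}\big)+N_{-i,i}\,z_k(i)-\tau^{-1}A_{-i,i}\circ(z_{k+1})_{-i}.$$
Thus $b_{k+1}\le Cd^{-1/2}c_k$. Similarly $b_0\le Cd^{-1/2}$, so $c_0,c_1\le C$.

Since $\|z_k^{(i)}\|_\infty\le c_k$ and $\|z_k^{(i)}\|\le C\sqrt n\|N\|^k$, (10) yields
$$a_{k+1}\le(\eta+Cd^{-1/2})c_k+CC_\eta(Cd^{-1/2})^k.$$
For large $n$ and $1\le k\le n$ we conclude that $c_{k+1}\le2\eta c_k+\eta^k$. By induction $c_k\le C(3\eta)^{k-1}$, with $C$ independent of $\eta$. For $k>n$, we simply use $a_k\le C\sqrt n\|N\|^k\le\eta^k$.

So the terms with $k\ge2$ contribute at most $C\eta$ to any row of $T$. As $\eta$ is arbitrary, uniformly over rows,
$$HT=X+NH^{-1}X\hat F^{-1}+o(1)=(A/d)H^{-1}XF^{-1}+o(1).$$
The second equality uses $(\Omega/d)H^{-1}X=XPG'G$ and (7).

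*Step 3: the degrees of the neighbors.* Call $j$ irregular if $|d_j/d-\delta(x_j)|>\eta$. Fix a star with $\ell$ leaves. If a leaf is irregular, its number of neighbors outside the star deviates from its mean by at least $\eta d/2$, for large $n$. These events have probability at most $e^{-c_\eta d}$. They are independent of each other and of the edges of the star.

The expected number of stars with $\ell$ irregular leaves is therefore at most $n(Cd)^\ell e^{-c_\eta\ell d}$. This tends to zero for fixed $\ell>\alpha/c_\eta$. So whp every node has fewer than $\ell$ irregular neighbors, and row $i$ of $(A/d)H^{-1}X$ is within $C\eta+o(1)$ of $S_i$ for all $i$. ∎

### B.3 Proof of Lemma 3.3

For a set $Q\ni j$, put $S_j^Q=d^{-1}\sum_{k\notin Q}A_{jk}\phi(x_k)$. Along any sequence with $x_j\to x$ and $|Q|=o(n)$,
$$\frac1d\log\mathbb E\,e^{dS_j^Qw'}=\frac1d\sum_{k\notin Q}\log\big(1+\Omega_{jk}(e^{\phi(x_k)w'}-1)\big)\to\Lambda_x(w).$$
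The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $S_j^Q$ satisfies the large deviation principle with speed $d$ and rate $\Psi_x$. Passing to subsequences in the compact set $\mathcal S$ shows that the upper bound with rate $\Psi$ is uniform over $j$ and over sets $Q$ of bounded size.

*Part 1.* Since $\Psi$ has compact level sets, we can enlarge each $\mathcal Z_t$ to a small closed neighborhood and keep the strict inequality. For $Q=\{i_0,\dots,i_r\}$ we have $\|S_{i_t}-S^Q_{i_t}\|\le C/d$. The vectors $S^Q_{i_t}$ are independent of each other and of the graph on $Q$. That graph is connected with probability at most $C(d/n)^r$. So the expected number of tuples in question is at most $Cnd^re^{-(\alpha+c)d}$, which tends to zero.

*Seed paths.* The following construction works whenever $d=O(\log n)$. Fix $y_1,\dots,y_\ell\in\mathcal S$ and let $n_0=\lfloor n/\log^3n\rfloor$. By (I2) there are disjoint sets $Q_1,\dots,Q_\ell$ of size $n_0$ with $\max_{j\in Q_t}\|x_j-y_t\|\to0$. Let $Q$ be their union.

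A *seed* is a component of the graph induced on $Q$ that is a path $j_1,\dots,j_\ell$ with $j_t\in Q_t$. Since $n_0d/n\to0$, the number $Y$ of seeds satisfies
$$\mathbb EY\ge cn_0(n_0d/n)^{\ell-1}=n^{1-o(1)}.$$
Changing one edge changes $Y$ by at most 2. The Efron–Stein inequality then gives $\mathrm{Var}\,Y\le Cn_0^2d/n\le Cn$. Thus whp there are $n^{1-o(1)}$ seeds. Given the graph on $Q$, their edges to $Q^c$ are independent.

*Part 2.* Here $\alpha>0$, so $d\asymp\log n$. Take $\ell=r+1$. Let $y_1,\dots,y_r$ minimize $\delta$, and let $y_{r+1}$ minimize $x\mapsto\Psi_x(v)$.

Call a seed successful if its first $r$ nodes have no edge to $Q^c$ and its last node $j$ has $\|S_j^Q-v\|<\varepsilon/2$. Seeds succeed independently, each with probability at least
$$\exp\{-d(r\delta_*+\Psi(v)+o(1))\}\ge n^{-1+c}.$$
So whp some seed succeeds, and it is the required path. ∎

### B.4 Proof of Lemma 3.4

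Let $M$ be the restriction of $(dH)^{-1}A$ to $\mathcal W\times\mathcal W$, and put
$$g_u=(dH_{uu})^{-1}\sum_{j\notin\mathcal W}A_{uj}T_j\hat F^{-1}.$$
The nonzero entries of $M$ lie between $c/d$ and $1/d$. Iterating (8) inside $\mathcal W$ gives
$$T_i=\sum_{u\in\mathcal W}g_u\sum_{k\ge0}(M^k)_{iu}\hat F^{-k}.$$
Write $\rho=\rho(i,u)$. The entry $(M^k)_{iu}$ is zero for $k<\rho$, at least $(c/d)^\rho$ for $k=\rho$, and at most $(C/d)^k$ for all $k$. The inner sum is therefore $(M^\rho)_{iu}(\hat F^{-\rho}+O(1/d))$. Take $\omega_{iu}=(M^\rho)_{iu}/(dH_{uu})$ and use $\hat F\to F$. ∎

### B.5 Proof of Theorem 3.5

Let $\mathcal D$ be the set of $v$ such that $\mathrm{dist}(v,\hat{\mathcal C})\to0$ in probability. It is a closed convex cone. By compactness of the unit ball, it suffices to prove two bounds:

- the *inner bound* $\mathcal C(\alpha)\subset\mathcal D$;
- the *outer bound* $\mathrm{dist}(v,\mathcal C(\alpha))=o(\|v\|)$, uniformly over $v\in\hat{\mathcal C}$.

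**Outer bound, $\alpha<\infty$.** Write $\alpha=m\delta_*+s$ and $\mathcal K=\{\Psi\le s\}$. Fix $0<\eta<\mathrm{dist}(0,\mathcal K)/2$. The closed set $\mathcal Z=\{v:\mathrm{dist}(v,\mathcal K)\ge\eta\}$ has $\inf_{\mathcal Z}\Psi>s$.

As $\varepsilon\downarrow0$, the number $\delta_\varepsilon=\inf_{\|v\|\le\varepsilon}\Psi(v)$ tends to $\Psi(0)=\delta_*$. Choose $\varepsilon>0$ with
$$(m+1)\delta_\varepsilon>\alpha,\qquad m\delta_\varepsilon+\inf_{\mathcal Z}\Psi>\alpha.$$
Call $i$ *light* if $\|S_i\|\le\varepsilon$ and *heavy* otherwise. By Lemma 3.3(1), the following hold whp.

(a) Every component of the subgraph of light nodes has at most $m$ nodes.

(b) If such a component has exactly $m$ nodes, each of its heavy neighbors $j$ has $\mathrm{dist}(S_j,\mathcal K)<\eta$. If $m=0$, this inequality holds for every node.

For heavy $j$, Lemma 3.2 gives $H_{jj}T_j=S_jF^{-1}+o(\|S_j\|)$. For light $i$, apply Lemma 3.4 to its light component $\mathcal W$. It follows that every $v\in\hat{\mathcal C}$ is a nonnegative combination $\sum_t\omega_tv_t$ of vectors
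$$v_t=S_{j_t}F^{-r_t-1}+o(\|S_{j_t}\|),\qquad j_t\text{ heavy},\quad 0\le r_t\le m.$$
Here $r_t=0$ for a heavy row, and $r_t=1+\rho(i,u)\le|\mathcal W|$ for a light row.

If $r_t<m$, then $S_{j_t}F^{-r_t-1}\in\mathcal OF^{-m}\subset\mathcal C(\alpha)$. If $r_t=m$, then (b) applies to $j_t$, and $\|S_{j_t}\|\ge\mathrm{dist}(0,\mathcal K)/2$. In both cases
$$\mathrm{dist}(v_t,\mathcal C(\alpha))\le C\eta\|S_{j_t}\|.$$

The terms cannot cancel, because
$$v_tF^{m+1}\mathbf 1=S_{j_t}F^{m-r_t}\mathbf 1+o(\|S_{j_t}\|)\ge c\|S_{j_t}\|.$$
So $\|v\|\ge c\sum_t\omega_t\|S_{j_t}\|$. The distance to a convex cone is subadditive, and hence $\mathrm{dist}(v,\mathcal C(\alpha))\le C\eta\|v\|$. The constant does not depend on $\eta$ or $\varepsilon$, which proves the bound.

**Inner bound, $\alpha<\infty$.** Lemma 3.1 and (I2) give $\mathcal S\subset\mathcal D$, which settles $\alpha=0$.

Otherwise take $\alpha'=r\delta_*+s'<\alpha$ with $0\le s'<\delta_*$, and take $v$ with $\Psi(v)\le s'$. Lemma 3.3(2) supplies a dangling path with $r$ nodes and $\|S_j-v\|<\varepsilon$. By Lemmas 3.2 and 3.4, the row of its tip is a positive multiple of $S_jF^{-r-1}+o(1)$. Since $\varepsilon$ is arbitrary, $vF^{-r-1}\in\mathcal D$. Thus $\mathcal C(\alpha')\subset\mathcal D$, and Lemma 2.1(2) finishes the argument.

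**Outer bound, $\alpha=\infty$.** The Perron root of $F$ is simple, so whp the largest eigenvalue of $L$ is simple. Choose its eigenvector to be nonnegative, which does not change $T$. Let $\hat\xi$ be the corresponding column of $\hat B$. Then $T\hat\xi\ge0$. Also $\hat\xi\ge0$ by the definition of $\hat B$, and $\hat\xi$ is an eigenvector of $\hat F$ for that eigenvalue. Hence $\hat\xi/\|\hat\xi\|\to\xi$, which proves the bound.

**Inner bound, $\alpha=\infty$.** Lemma 3.2 is not available here, so we arrange for the anchor to be a nearly uniform random node.

Fix $r\ge1$, $y\in\mathcal S$ and $\varepsilon>0$. Construct seeds with $\ell=r$ as in B.3. The set $\mathcal J=\{j\notin Q:\|x_j-y\|<\varepsilon\}$ has at least $cn$ elements. Call a seed successful if it has exactly one edge to $Q^c$, and this edge joins its last node to $\mathcal J$. This has probability at least $e^{-Cd}=n^{-o(1)}$, so whp some seed succeeds. Take the first one in a fixed order. Let $u$ be its last node and $j$ its anchor.

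Let $\mathcal F$ record the chosen seed and the graph with the edge $\{u,j\}$ deleted. Moving the anchor within $\mathcal J$ does not change which seed is chosen. Given $\mathcal F$, the law of $j$ on $\mathcal J$ is therefore proportional to $\Omega_{uj}/(1-\Omega_{uj})$. In particular,
$$\mathbb P(j=i\mid\mathcal F)\le C/n\quad\text{for every }i.\tag{11}$$

Mark with $\circ$ the matrices of the graph without this edge. They are $\mathcal F$-measurable, and $\|\tilde N^\circ\|\le C\|\tilde N\|+1/d\to0$. Equation (9) becomes
$$H^\circ T=X+\Delta+N^\circ T\hat F^{-1},\qquad\Delta=(H^\circ-H)T+(N-N^\circ)T\hat F^{-1}.$$
Lemma 3.4 gives $\|T_u\|\le C\|T_j\|/d$, so $\|\Delta\|_F\le C\|T_j\|/d$. Iteration yields
$$T=\sum_{k\ge0}(H^\circ)^{-1/2}(\tilde N^\circ)^k(H^\circ)^{-1/2}(X+\Delta)\hat F^{-k}.$$
Consequently, whp $\|T_j-\phi(x_j)\|\le h_j+C\|T_j\|/d$, where
$$h_i=\|x_i/H^\circ_{ii}-\phi(x_i)\|+\sum_{k\ge1}(2\|F^{-1}\|)^k\,\|(Z_k^\circ)_i\|.$$

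The vector $h$ is $\mathcal F$-measurable. By (7) and the bound $\|Z_k^\circ\|_F\le C\sqrt n\|\tilde N^\circ\|^k$, we have $\|h\|=o(\sqrt n)$. Then (11) and the conditional Markov inequality give $h_j\to0$. So $T_j=\phi(x_j)+o(1)$.

By Lemma 3.4, the row of the tip is a positive multiple of $x_jF^{-r}+o(1)$. Letting $\varepsilon\downarrow0$ shows $yF^{-r}\in\mathcal D$. Thus $\mathcal OF^{-r}\subset\mathcal D$ for every $r$, and Lemma 2.1(2) gives $\mathcal C(\infty)\subset\mathcal D$. ∎

## C One-class SVM and the corollaries

Write $\hat B=(\hat B\hat B')^{1/2}\hat O$ with $\hat O$ orthogonal. Replacing $(\hat V,\hat E)$ by $(\hat V\hat O',\hat O\hat E\hat O')$ does not change the output. By Lemma 3.1, row $i$ then becomes a positive multiple of $T_i(\Gamma^{-1/2}+o(1))$, and the eigenvalue matrix tends to $\Gamma^{1/2}P\Gamma^{1/2}$.

Suppose the unit vectors given to the SVM generate a cone converging to $\mathcal C\Gamma^{-1/2}$, where $\mathcal C$ is closed and contains no line. Let $\hat p$ be the point of least norm in their convex hull. The SVM solution is $\hat b=\|\hat p\|$ and $\hat w=\hat p/\|\hat p\|$. Moreover, $\hat p$ is a convex combination of input vectors on the hyperplane $v\hat w'=\hat b$.

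Every unit vector of the generated cone is a multiple, at least one, of a point of the hull. So $\hat p$ is also the point of least norm in the convex hull of all unit vectors of that cone. Hence $\hat p$ converges to the corresponding point $p\ne0$ of $\mathcal C\Gamma^{-1/2}$. Since $\gamma\to0$, the rows retained in step 2 approach, uniformly, the contact set
$$\mathcal T=\{v\in\mathcal C\Gamma^{-1/2}:\|v\|=1,\ vp'=\|p\|^2\}.$$

### C.1 Proof of Corollary 3.6

*Part 1.* Take $\mathcal C=\mathcal C(\alpha)$, which lies in $\mathcal OF^{-m-1}$ and so contains no line. The points of $\mathcal T$ minimize $vp'$ over the unit vectors of the cone, and the minimum is positive. A linear function has no positive local minimum on the sphere, so $\mathcal T$ lies on the boundary of the cone. By Lemma 2.1(2) and compactness, $\mathcal T$ is at positive distance from $\mathcal O\Gamma^{-1/2}$.

*Part 2.* Since $\mathcal O\subset\mathcal OR^{-1}$, the matrix $R$ is nonnegative. Scale its columns so that $W=R^{-1}\Gamma^{-1/2}$ has unit rows. This leaves $RJ$ unchanged.

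As in Lemma 2.6 of Qing and Wang (2020), the matrix $(WW')^{-1}=R'\Gamma R$ is nonnegative with positive diagonal. So $g=(WW')^{-1}\mathbf 1$ has positive entries. The point $p_0=g'W/(g'\mathbf 1)$ satisfies $W_kp_0'=\|p_0\|^2$ for all $k$. A unit vector $yW$ with $y\ge0$ has $y\mathbf 1\ge1$, with equality only when $y$ is a coordinate vector. It follows that $p=p_0$ and $\mathcal T=\{W_1,\dots,W_K\}$, as in Mao, Sarkar and Chakrabarti (2018).

All barycentric coordinates of $p$ are positive, and $\hat p$ is a convex combination of retained rows. So retained rows approach each $W_k$. They form $K$ groups as claimed in Section 2.2, and $\hat W\to W$ after a permutation.

Thus $\hat J\to J$, and $\hat Z_i$ is a positive multiple of $\max(0,T_i(R+o(1)))\hat J$. Lemma 3.1 now gives (3). The mixed-Hamming error converges to
$$\min_{\mathcal P}\int\Big\|\frac{xRJ\mathcal P}{\|xRJ\|_1}-\frac{x}{\|x\|_1}\Big\|_1\mu(dx).$$
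If $\alpha=0$, we may take $R=J=I$, and the limit is zero. If $\alpha>0$, all entries of $R$ are positive by Lemma 2.1(2). The integrand is then bounded below near each $\mathcal S_k$, so the limit is positive.

*Part 3.* For finite $\alpha$, the cone $\mathcal C(\alpha)$ is planar, has interior and contains no line. It is therefore simplicial.

Let $\alpha=\infty$ and use the original coordinates of $\hat V$, with the nonnegative eigenvector first. Whp both leading eigenvalues are simple, so each eigenvector is supported on one component of the graph. By Lemma 3.1, the first is nonzero at all but $o(n)$ nodes and the second at a positive fraction of nodes. The two components therefore coincide, and every nonzero row has positive first coordinate.

By Theorem 3.5, the two extreme normalized rows tend to $(0,\pm1)$. Their bisector $\hat w$ tends to $(1,0)$, and $\hat b\to0$. The retained rows thus form two groups. The corners are $(\varepsilon_1,s_1)$ and $(\varepsilon_2,-s_2)$, with $0<\varepsilon_k\to0$ and $s_k\to1$. For a row $(v_1,v_2)$,
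$$(v_1,v_2)\hat W^{-1}=\frac{(s_2v_1+\varepsilon_2v_2,\ s_1v_1-\varepsilon_1v_2)}{\varepsilon_1s_2+\varepsilon_2s_1}.$$
By Lemma 3.1, all but $o(n)$ rows have $v_1>0$ and $|v_2|\le Cv_1$. Both diagonal entries of $\hat J^2$ tend to the second eigenvalue of $F$, which is positive. Hence $\hat\pi_i\to(\frac12,\frac12)$ on average. ∎

### C.2 Proof of Corollary 3.7

We have $cd_i/d\le\|S_i\|\le Cd_i/d$. If $d_i\ge td$, Lemma 3.2 therefore gives $H_{ii}T_i=S_iF^{-1}+o(\|S_i\|)$, with $S_i\in\mathcal O$. The outer bound $\mathcal OF^{-1}$ follows as in B.5.

By (5), for each $k$ there is a positive multiple $v_k$ of $e_k$ with $\Psi(v_k)\le\sigma<\alpha$. Lemma 3.3(2) with $r=0$ supplies nodes with $S_j$ arbitrarily close to $v_k$. They survive the trimming if $t<c\min_k\|v_k\|$. This proves the inner bound.

The proof of (3) used only that the searched vectors generate a cone converging to $\mathcal OR^{-1}\Gamma^{-1/2}$ with $R$ nonnegative. For the trimmed rows of $\hat V$, this holds with $R=F$. The rows of $\hat V\hat E$ are positive multiples of $T_i\hat F\hat B$, so for the trimmed rows of $\hat V\hat E$ it holds with $R=I$. Then $J=I$ by (I1), and (3) is consistency. ∎
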